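\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}

\title{Sharp bounds for the proportion of patients with excess recurrent events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Population rate tables make it possible to estimate the mean number of excess recurrent events, such as hospitalisations, in a patient cohort. We ask how many of the patients have any excess event at all. When population events have a known intensity, we find the sharp bounds on this proportion in closed form. Disease severity may be unobserved, and every event may affect later excess events and death in an arbitrary way. We also show that the mean is the only expectation of the excess count that the data determine. Both bounds turn out to be means of weighted event counts. This leads to confidence intervals for censored data that remain valid when the working model behind the weights is wrong. When it is accurate to $o(n^{-1/4})$, the sharp bounds are estimated at the root-$n$ rate at almost every time point, with no margin condition. We also give the sharp bounds when only mean population rates are known.
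\end{abstract}

\section{Introduction}
A disease that causes one extra hospitalisation per patient may send every patient to hospital once, or one patient in ten to hospital ten times. The two situations call for different care. They are hard to tell apart, because registries seldom show reliably which admissions the disease caused.

Hedberg et al.\ (2026) get round the missing causes when the target is a mean. They subtract population rates inside the estimator of Ghosh \& Lin (2000) and so estimate the expected number $\mu_E(t)$ of excess events by time $t$. We ask what the same data say about the proportion $F(t)$ of patients who have had at least one excess event.

Existing methods give partial answers. From above, $F(t)$ is bounded by $\mu_E(t)$ and by the probability of any event. From below, it is bounded by the probability that the first event has occurred and was an excess event. That is a crude probability of the kind used in relative survival (Cronin \& Feuer, 2000) and its multi-state extensions (Weibull et al., 2021; Manevski et al., 2022), and it misses everyone whose first admission was unrelated to the disease. If population events form a Poisson process independent of excess events and death, then weighting as in Pohar Perme et al.\ (2012) identifies $F(t)$. But this requires that an unrelated stroke, say, leaves the risk of dying unchanged. We make no such assumption.

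Three other lines of work are close to ours. Greenland \& Robins (1988) explain, for a single event, why an excess number of cases does not determine how many individuals were affected. Beiglb\"ock \& Zona (2025, Lemma 3.2) show that the causal total variation distance between two discrete-time processes is given by the expected running minimum of their likelihood ratio. Without deaths, our lower bound is the continuous-time form of their expression. Its sharpness for a superposition of events, the treatment of death, the upper bound and the estimation theory appear to be new. Finally, we take from Ji et al.\ (2023) the strategy of learning a dual solution on one sample and evaluating it on another. In their setting, the accuracy needed for sharpness depends on a margin condition. In ours we can prove the margin property.

Section \ref{sec:bounds} contains three theorems on what the data determine, and section \ref{sec:est} contains two on estimation. Section \ref{sec:num} evaluates the bounds in an example, and section \ref{sec:disc} discusses the assumptions. The theorems are proved in the appendix.

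\section{The sharp bounds}\label{sec:bounds}
A patient has baseline covariates $X$, a time of death $D$, and events at times $T_1<T_2<\cdots$ before death. The events are counted by $N(t)$ for $t\in[0,\tau]$. Put $N^D(t)=1(D\le t)$ and $Y(t)=1(D\ge t)$, and let $P$ be the law of $(X,N,N^D)$. Censoring is added in section \ref{sec:est}.

A \emph{path} is a covariate value together with finitely many event times. A \emph{predictable functional} $f_s$ is a measurable function of $s$, the covariates and the event times strictly before $s$. The population intensity $a_s$ is a known predictable functional. With ordinary tables it is $a(s,X)$, but it may also depend on earlier events. We use two conditions, in which $K\ge1$ is a constant.
\begin{enumerate}
\item $N$ and $N^D$ have no common jumps, and $E[N(\tau)^2]<\infty$. In the filtration generated by $(X,N,N^D)$ they have intensities $Y(a+b)$ and $Yh$. Here $0<a\le K$, and $b,h\ge0$ are predictable functionals that are integrable over $[0,\tau]$ on every path.
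\item $1/K\le a,b,h\le K$.
\end{enumerate}

A \emph{labelling} is a joint law of $(X,N_P,N_E,N^D)$, where $N_P$ counts population events and $N_E$ excess events, with two properties. First, $(X,N_P+N_E,N^D)$ has law $P$. Second, $N_P$ has intensity $Ya$ in the filtration generated by $(X,N_P,N_E,N^D)$. The second property holds whenever it holds in a larger filtration, for instance one containing an unobserved disease severity. Excess events and death are otherwise unrestricted. The requirement $b\ge0$ is necessary for a labelling to exist. Our estimand is
\[
F(t)=\Pr(N_E(t)\ge1).
\]

Let $Q$ be the law of a path whose covariates are distributed as $X$ and whose events have intensity $a$, with no deaths. On each path define
\begin{gather*}
L_t=\prod_{T_j\le t}\Big(1+\frac{b_{T_j}}{a_{T_j}}\Big)\exp\Big(-\int_0^t(b_s+h_s)\,ds\Big),\\
B_t=\int_0^t b_sL_s\,ds,\qquad H_t=\int_0^t h_sL_s\,ds .
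\end{gather*}
The likelihood formula for counting processes (Andersen et al., 1993, section II.7) says that
\begin{equation}\label{eq:lr}
E[g\,1(D>t)]=E_Q[gL_t]
\end{equation}
for every function $g\ge0$ of the path up to $t$. In particular $E_Q[B_t]=\mu_E(t)$ and $E_Q[H_t]=P(D\le t)$. The first theorem is our main result.

\begin{theorem}\label{th:main}
Assume condition 1. The values of $F(t)$ over all labellings form exactly the interval $[\lo F(t),\up F(t)]$, where
\begin{align*}
\lo F(t)&=1-E_Q\Big[\inf_{s\le t}(L_s+H_s)\Big],\\
\up F(t)&=E_Q\Big[B_t\wedge\inf_{s\le t}(L_s+B_s)\Big].
\end{align*}
One labelling attains $\lo F$ at all $t\in[0,\tau]$ simultaneously, and another attains $\up F$.
\end{theorem}

To see where the formulas come from, consider the patients who are alive and have had no excess event. Their density with respect to $Q$ can only decrease along a path, and it must stay below $L$. It decreases through excess events, at a rate of at most $bL$, and through deaths, at a rate of at most $hL$. The lower bound assigns this group as many deaths as possible, and excess events only when forced. The upper bound reverses the priority.

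The second theorem shows that no other expectation could take the place of $\mu_E(t)$ as an identified estimand.

\begin{theorem}\label{th:mean}
Assume conditions 1 and 2, where the lower bound on $h$ may be dropped. Let $0<t\le\tau$, and let $\phi:\{0,1,\ldots\}\to\mathbb R$ grow at most exponentially. Then $E[\phi(N_E(t))]$ is the same for all labellings if and only if $\phi$ is affine.
\end{theorem}

Hedberg et al.\ (2026) need only mean rates, which is less than an intensity. To cover that case, let $a=a(s,X)$ be bounded. Call a splitting $N=N_P+N_E$ a \emph{weak labelling} if $E\int f\,dN_P=E\int fYa\,ds$ for all bounded $f=f(s,X)$. The bounds then follow from linear programming duality.

\begin{theorem}\label{th:weak}
Suppose that $E[N(\tau)^2]<\infty$ and that $E\int f\,(dN-Ya\,ds)\ge0$ for all bounded $f(s,X)\ge0$. The values of $F(t)$ over all weak labellings form the closed interval with endpoints
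\begin{align*}
\lo F_0(t)&=\sup_f E\Big[1\wedge\int_0^t f\,dN-\int_0^t fYa\,ds\Big],\\
\up F_0(t)&=\inf_f E\Big[\int_0^t f\,(dN-Ya\,ds)+\max_{T_j\le t}\{1-f(T_j,X)\}\Big].
\end{align*}
Here $f(s,X)$ takes values in $[0,1]$, and an empty maximum is zero.
\end{theorem}

\section{The non-parametric estimator}\label{sec:est}
Inserting fitted values of $b$ and $h$ into theorem \ref{th:main} could give invalid bounds if the fitted model were wrong. We use the model only to choose weights. Fix $t$, and for predictable functionals $\alpha,\beta$ with values in $[-1,1]$ put
\[
\theta(\alpha,\beta)=E\int_0^t(\alpha_s\,dN(s)-\beta_sY(s)a_s\,ds).
\]
Thus $\theta(1,1)=\mu_E(t)$.

A \emph{rule} $\sigma$ is a measurable map that looks at a whole path on $[0,t]$ and returns either one of its event times or $\infty$. Given the history before $s$, continue it up to $t$ with intensity $a$, and define three probabilities:
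\begin{itemize}
\item $z_s$, that $\sigma>s$ when no event is placed at $s$;
\item $z_s^+$, that $\sigma>s$ when an event is placed at $s$;
\item $\pi_s$, that $\sigma=s$ when an event is placed at $s$.
\end{itemize}
They depend only on $\sigma$ and $a$, so they can be computed without knowing $P$. Put
\[
\lo\theta(\sigma)=\theta(z-z^+,\,z-z^+),\qquad \up\theta(\sigma)=\theta(z,\,z-\pi).
\]
Finally, give each possible output of a rule two scores:
\begin{align*}
\lo c(T_j)&=1-L_{T_j-}-H_{T_j}, & \lo c(\infty)&=1-L_t-H_t,\\
\up c(T_j)&=L_{T_j-}+B_{T_j}, & \up c(\infty)&=B_t.
\end{align*}
The \emph{optimal rules} maximise $\lo c$ and minimise $\up c$ on each path, taking the earliest output in a tie.

\begin{theorem}\label{th:dual}
Assume condition 1.
\begin{enumerate}
\item[(a)] Every rule satisfies $\lo\theta(\sigma)\le\lo F(t)$ and $\up\theta(\sigma)\ge\up F(t)$. Each optimal rule gives equality in its bound.
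\item[(b)] Let a working model $\tilde P$ satisfy condition 1 with intensities $a,\tilde b,\tilde h$. Let $\Gamma(t)$ be the slack under $P$ in either inequality of (a) when the corresponding optimal rule of $\tilde P$ is used. Then
\[
\Gamma(t)\le2\int(N(\tau)+K\tau)\,|dP-d\tilde P|.
\]
\item[(c)] Assume also condition 2. For Lebesgue-almost every $t$ there is a constant $C_t<\infty$ such that
\[
\Gamma(t)\le C_t\,\varepsilon^2
\]
for every working model with $\varepsilon:=\sup(|\tilde b-b|+|\tilde h-h|)\le1$.
\end{enumerate}
\end{theorem}

The partial answers in the introduction correspond to the two simplest rules. For $\sigma\equiv\infty$ we get $\up\theta=\mu_E(t)$. If $\sigma$ picks the first event whenever there is one, then $\up\theta=P(N(t)\ge1)$ and $\lo\theta$ is the crude probability for the first event.

Now take $n$ independent and identically distributed patients with censoring times $C_i$, and add a third condition.
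\begin{enumerate}\setcounter{enumi}{2}
\item $C_i$ is independent of $(X_i,N_i,D_i)$, and $P(C_i\wedge D_i\ge\tau)>0$.
\end{enumerate}
Let $Y_i^c(s)=1(C_i\wedge D_i\ge s)$, with sample mean $\bar Y(s)$ and expectation $y(s)$. Write $S(s)=P(D\ge s)$, $\Lambda^D=-\log S$ and $G(s)=P(C_i\ge s)$. Let $\hat S$ and $\hat\Lambda^D$ be the Kaplan--Meier and Nelson--Aalen estimators, and let $\hat G(s)=\bar Y(s)/\hat S(s-)$. We estimate $\theta(\alpha,\beta)$ by $\hat\theta_t$, where
\[
\hat\theta_u=\int_0^u\hat S(s-)\frac{\sum_i d\psi_i(s)}{\sum_iY_i^c(s)},\qquad
d\psi_i(s)=Y_i^c(s)\{\alpha_{i,s}\,dN_i(s)-\beta_{i,s}a_{i,s}\,ds\}.
\]
This is the estimator of Hedberg et al.\ (2026) with weights inserted. The weights use only the past, so they are available for censored patients. Let $\theta_u$ denote $\theta(\alpha,\beta)$ with the integral stopped at $u\le t$, and put
\begin{gather*}
\Phi_i=\int_0^t\frac{d\psi_i(s)}{G(s)}-\int_0^t\xi_i(s)\,d\theta_s,\\
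\xi_i(s)=\frac{Y_i^c(s)}{y(s)}+\int_{[0,s)}\frac{Y_i^c}{y}\,(dN_i^D-d\Lambda^D).
\end{gather*}
Define $\hat\xi_i$ and $\hat\Phi_i$ by substituting $\hat G,\hat\theta,\bar Y,\hat\Lambda^D$, and let $\hat v=n^{-1}\sum_i\hat\Phi_i^2$.

\begin{theorem}\label{th:clt}
Assume conditions 1 and 3. The weights may vary with $n$, and may be computed from data independent of the sample, in which case expectations are conditional on those data. Then
\[
\hat\theta_t-\theta_t=\frac1n\sum_{i=1}^n\Phi_i+o_P(n^{-1/2}),\qquad \hat v-E[\Phi_1^2]=o_P(1).
\]
If $E[\Phi_1^2]$ is bounded away from zero, then $\sqrt{n/\hat v}\,(\hat\theta_t-\theta_t)$ converges in distribution to a standard normal variable.
\end{theorem}

In practice one fits a working model on a separate group of patients, finds its two optimal rules, and estimates $\lo\theta$ and $\up\theta$ on the remaining patients. Move each estimate outwards by $1.96\sqrt{\hat v/n}$. Under the conditions of theorem \ref{th:clt}, the resulting interval contains all of $[\lo F(t),\up F(t)]$ with asymptotic probability at least $95\%$, however poor the model is.

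If condition 2 holds and $\varepsilon=o_P(n^{-1/4})$, then for almost every $t$ both estimators are asymptotically normal about the sharp bounds themselves. When $m$ training patients give $\varepsilon=O_P(m^{-1/2})$, it is enough that $m/\sqrt n\to\infty$. Only a vanishing share of the cohort then has to be set aside.

\section{Numerical study}\label{sec:num}
Let $a=b=1$ and $h=0$. The observed events form a Poisson process of rate 2, and $\mu_E(t)=t$. It is tempting to conclude that the excess events form a Poisson process of rate 1, so that $F(t)=1-e^{-t}$. That is only one of the possibilities.

Here $L_s=2^{N(s)}e^{-s}$. Its running minimum falls at rate $L_s$ while it equals $L_s$, and is otherwise constant. By (\ref{eq:lr}),
\[
\lo F(t)=\int_0^tP\big(\{N(s)-N(u)\}\log2\le s-u\text{ for all }u\le s\big)\,ds .
\]
Given $N(s)$, the ballot theorem (Tak\'acs, 1967) assigns this event the probability $(1-N(s)\log 2/s)_+$. Therefore
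\[
\lo F(t)=\int_0^tE\Big(1-\frac{N(s)\log2}{s}\Big)_+ds .
\]
For the upper bound, $\inf_{s\le t}(L_s+B_s)=1$ and $1-B_t=e^{-t}\{1-\sum_{T_j\le t}2^{j-1}(e^{t-T_j}-1)\}$. For $t\ge\log2$ it follows that $\up F(t)=1-e^{-2t}\sum_{k\ge0}I_k$, where $I_0=1$ and
\[
I_k=\int_{u_1>\cdots>u_k>0}\Big(1-\sum_{j=1}^k2^{j-1}(e^{u_j}-1)\Big)_+du .
\]
We have $I_1=2\log2-1$ and $I_2\approx0.039$. The inequality $e^u-1\ge u$ gives $\sum_{k\ge3}I_k<0.003$, so the sum is $1.43$ to two decimals.

\begin{table}[h]
\centering
\caption{The proportion of patients with an excess event when $a=b=1$ and $h=0$.}\label{tab}
\begin{tabular}{l|ccc}
\hline
 & $t=1$ & $t=2$ & $t=5$\\ \hline
Lower bound from the first event & 0.43 & 0.49 & 0.50\\
Sharp lower bound $\lo F(t)$ & 0.45 & 0.60 & 0.80\\
Independent Poisson components & 0.63 & 0.86 & 0.99\\
Sharp upper bound $\up F(t)$ & 0.81 & 0.97 & 1.00\\
$\mu_E(t)\wedge P(N(t)\ge1)$ & 0.86 & 0.98 & 1.00\\ \hline
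\end{tabular}
\end{table}

Table \ref{tab} shows that a mean excess of one event may be carried by anything from $45\%$ to $81\%$ of the patients. The gain from using recurrences grows with follow-up. The bound from the first event never exceeds $1/2$, whereas $\lo F(t)\to1$, because $L_t\to0$ almost surely under $Q$.

\section{Discussion}\label{sec:disc}
Population rates determine the mean excess burden but not how it is shared among patients. We have found exactly what they imply about the proportion affected, and shown that the bounds can be estimated by reweighting the estimator of the mean.

The main assumption of theorem \ref{th:main} is that $a$ is an intensity. With tables by age, sex and year alone, this makes population events Poisson within each cell, which is doubtful for all-cause admissions. One can use tables that also condition on earlier admissions, or fall back on theorem \ref{th:weak}. For fixed $f$, both expectations in that theorem have the form $\theta(\alpha,f)$ with $0\le\alpha\le1$, so theorem \ref{th:clt} gives valid confidence limits for them as well. We have not studied how fast the best $f$ can be learned. All our bounds require a non-negative excess rate, whereas $\mu_E(t)$ also makes sense for a deficit.

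The results on estimation are asymptotic and treat the weights as exactly computed. We have not examined their finite sample behaviour or applied them to registry data. Sharp bounds for $\Pr(N_E(t)\ge k)$ with $k\ge2$ remain open.

\section*{References}
\begin{description}\small
\item Andersen, P. K., Borgan, \O., Gill, R. D., \& Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\item Beiglb\"ock, M., \& Zona, M. (2025). Pinsker's inequality for adapted total variation. arXiv:2506.22106, revised version.
\item Cronin, K. A., \& Feuer, E. J. (2000). Cumulative cause-specific mortality for cancer patients in the presence of other causes: a crude analogue of relative survival. \emph{Statistics in Medicine}, 19, 1729--1740.
\item Ghosh, D., \& Lin, D. Y. (2000). Nonparametric analysis of recurrent events and death. \emph{Biometrics}, 56, 554--562.
\item Greenland, S., \& Robins, J. M. (1988). Conceptual problems in the definition and interpretation of attributable fractions. \emph{American Journal of Epidemiology}, 128, 1185--1197.
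\item Hedberg, J., H\"ossjer, O., Nordenvall, C., Andersson, T. M.-L., \& Syriopoulou, E. (2026). A non-parametric estimator for excess recurrent events. arXiv:2609.26328.
\item Ji, W., Lei, L., \& Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, version of August 2026.
\item Manevski, D., et al.\ (2022). Integrating relative survival in multi-state models -- a non-parametric approach. \emph{Statistical Methods in Medical Research}, 31. arXiv:2106.12399.
\item Pohar Perme, M., Stare, J., \& Est\`eve, J. (2012). On estimation in relative survival. \emph{Biometrics}, 68, 113--120.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 171--176.
\item Tak\'acs, L. (1967). \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley.
\item Weibull, C. E., et al.\ (2021). A multistate model incorporating estimation of excess hazards and multiple time scales. \emph{Statistics in Medicine}, 40. arXiv:2012.13926.
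\end{description}

\appendix
\section{Appendix}
Let $J_t$ be the sum of the jumps of $L$ up to $t$. An event at $s$ raises $L$ by $L_{s-}b_s/a_s\ge0$, and between events $dL=-dB-dH$. Hence $J$ is non-decreasing and
\begin{equation}\label{eq:J}
L+B+H=1+J.
\end{equation}

\subsection{Proof of theorem 1}
\begin{proof}
Call a pair $(V,W)$ of adapted functionals of the path \emph{feasible} on a given path if $V_0=W_0=0$ and
\begin{equation}\label{eq:feas}
0\le dV\le dB,\qquad 0\le dW\le dH,\qquad 0\le1-V-W\le L .
\end{equation}

\emph{Step 1. Every labelling gives a $Q$-almost surely feasible pair with $F(t)=E_Q[V_t]$.}
For a bounded predictable functional $f$, the intensities of $N$, $N_P$ and $N^D$, together with (\ref{eq:lr}), give
\[
E\int f\,dN_E=E\int fYb\,ds=E_Q\int f\,dB,\qquad E\int f\,dN^D=E_Q\int f\,dH .
\]
Let $T$ be the time of the first excess event, with $T=\infty$ if there is none. For $f\ge0$, these two quantities dominate $E[f_T;T\le\tau]$ and $E[f_D;D\le\tau,D<T]$ respectively. The Radon--Nikodym theorem therefore gives predictable functionals $p,r\in[0,1]$ such that $V=\int p\,dB$ and $W=\int r\,dH$ satisfy
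\begin{equation}\label{eq:VW}
E[f_T;T\le\tau]=E_Q\int f\,dV,\qquad E[f_D;D\le\tau,D<T]=E_Q\int f\,dW .
\end{equation}
In particular $F(t)=E_Q[V_t]$. It remains to prove the last constraint in (\ref{eq:feas}).

Let $g\ge0$ be a bounded function of the path on $[0,t]$. Let $g(s,\eta)$ be its expectation when a history $\eta$ is continued from time $s$ with intensity $a$. Conditioning on the next event gives
\[
g(s,\eta)=e^{-\int_s^ta}g(\eta)+\int_s^ta_ue^{-\int_s^ua}\,g(u,\eta\cup\{u\})\,du .
\]
Thus $g(s,\eta)$ is absolutely continuous in $s$ with derivative $-a_s\gamma_s$, where $\gamma_s=g(s,\eta\cup\{s\})-g(s,\eta)$ is a bounded predictable functional. Write $g_s$ for the value of $g(s,\cdot)$ at the history up to and including $s$. On every path, $g_s=g_0+\int_0^s\gamma\,(dN-a\,du)$.

Put $\zeta=T\wedge D$. All events before $\zeta$ are population events, and $N_P$ does not jump at $\zeta$. Consequently
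\[
g_0+\int_0^{t\wedge\zeta}\gamma\,(dN_P-a\,du)=g\,1(\zeta>t)+g_{\zeta-}1(\zeta\le t).
\]
The integral has mean zero by the definition of a labelling. Taking expectations and using (\ref{eq:VW}),
\[
E_Q[g]=E[g;\zeta>t]+E_Q\int_0^tg_{s-}\,d(V+W)_s .
\]
Now $g_s$ is the conditional $Q$-expectation of $g$ given the path up to $s$, and $V+W$ is adapted and absolutely continuous. So the last term equals $E_Q[g(V_t+W_t)]$, and
\[
E_Q[g(1-V_t-W_t)]=E[g;\zeta>t].
\]
By (\ref{eq:lr}), the right side lies between $0$ and $E_Q[gL_t]$. Since $g$ was arbitrary, $0\le1-V_t-W_t\le L_t$ almost surely. Right continuity extends this to all $t$ at once.

\emph{Step 2. The extreme feasible pairs.}
If (\ref{eq:feas}) holds and $s\le t$, then
\begin{align*}
V_t&\ge V_s\ge1-L_s-W_s\ge1-L_s-H_s,\\
V_t&\le1-W_t\le1-W_s\le L_s+V_s\le L_s+B_s .
\end{align*}
Also $V_t\le B_t$. With step 1, this proves $\lo F(t)\le F(t)\le\up F(t)$.

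Let $R_t=\sup_{s\le t}(1-L_s-H_s)$, which equals $\sup_{s\le t}(B_s-J_s)$ by (\ref{eq:J}). Since $J$ is non-decreasing, $R_0=0$ and $0\le dR\le dB$. Take $V=R$ and $W=H\wedge(1-R)$, and let $\rho$ be the first time that $H+R=1$, if there is one. Before $\rho$ we have $W=H$ and $0<1-R-H\le L$. For $s\ge\rho$ we have $1-L_s-H_s\le1-H_\rho=R_\rho$. Hence $V$ and $W$ are constant from $\rho$ on, with sum one. This pair is feasible on every path, and $E_Q[V_t]=\lo F(t)$ for all $t$.

The argument is symmetric in $(V,B)$ and $(W,H)$. So the pair
\[
W_t=\sup_{s\le t}(1-L_s-B_s),\qquad V_t=B_t\wedge(1-W_t)
\]
is also feasible on every path, and it has $E_Q[V_t]=\up F(t)$ for all $t$. Convex combinations of the two pairs are feasible and give all values in between.

\emph{Step 3. A pair that is feasible on every path gives a labelling with $F(t)=E_Q[V_t]$.}
Choose predictable densities $0\le v^0\le bL_-$ of $V$ and $0\le w^0\le hL_-$ of $W$. Left derivatives will do, set to zero where they fail to exist or to obey these bounds. Put
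\[
m^0=1-V-W,\quad m^1=L-m^0,\quad v^1=bL_--v^0,\quad w^1=hL_--w^0 .
\]
All of these are non-negative. Between events $dm^j=-(v^j+w^j)\,ds$, and at an event at time $s$,
\begin{equation}\label{eq:jump}
m^0_s=m^0_{s-},\qquad a_sm^1_s=a_sm^1_{s-}+v^0_s+v^1_s .
\end{equation}

Generate a patient as follows. Draw $X$ and start in state 0. The state changes to 1, for good, at the first excess event. Suppose that the latest event, or the start, was at time $u$ and that the state is $j$. Let the next transition be a population event, an excess event or death at time $s$ with the respective densities
\begin{equation}\label{eq:kernel}
\big(a_sm^j_{s-},\ v^j_s,\ w^j_s\big)\,e^{-\int_u^sa}\big/m^j_u ,
\end{equation}
evaluated along the history continued without further events. Their sum is minus the derivative of $m^j_se^{-\int_u^sa}/m^j_u$. This function starts at one and is non-negative, so it is the probability of no transition by time $s$. Dividing the first density by it shows that population events have intensity $a$ while the patient is alive.

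We claim that, given $X$, the joint density of the first $k$ event times $t_1,\ldots,t_k$ and state $j$ after the last of them is $m^j_{t_k}$ times the $Q$-density of those times. For $k=0$ this holds because $m^0_0=1$ and $m^1_0=0$. The induction step follows on multiplying by (\ref{eq:kernel}), summing over the transitions that lead to state $j$, and using (\ref{eq:jump}). A state with $m^j_u=0$ is reached with probability zero. It does not disturb the induction, because $m^j$, $v^j$ and $w^j$ then vanish almost everywhere until the next event.

Now sum over the two states. Since $m^0+m^1=L$ and $w^0+w^1=hL_-$, survival to $\tau$ has density $L_\tau$ relative to $Q$, and death at $s$ has density $h_sL_{s-}$ relative to $Q$ on $[0,s)$ and $ds$. These are the densities under $P$. They have total mass one, so the construction does not explode, and it defines a labelling. Finally, excess events in state 0 have density $v^0$, whence $F(t)=E_Q[V_t]$.
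\end{proof}

\subsection{Proof of theorem 2}
\begin{proof}
Every labelling has $E[N_E(t)]=\mu_E(t)$, which settles the affine case. Otherwise choose $k\ge0$ with $\Delta=\phi(k+2)-2\phi(k+1)+\phi(k)\ne0$. Let $u=t-\delta$ for a small $\delta>0$.

Start from the labelling in which population events, excess events and death have intensities $Ya$, $Yb$ and $Yh$, whatever the earlier labels. The event $\mathcal E=\{D>u,\ N(u)=N_E(u)=k\}$ has positive probability. Given the labelled history at $u$, the future of $(N,N^D)$ has its conditional law under $P$. Theorem \ref{th:main} applies to that law, with the history treated as a covariate. On $\mathcal E$, continue after $u$ with one or the other of its two extreme labellings. This gives two labellings of $P$, which agree off $\mathcal E$.

Let $N'$ be the number of excess events in $(u,t]$. The identity
\[
\phi(k+N')=\phi(k)+\{\phi(k+2)-\phi(k+1)\}N'-\Delta\,1(N'\ge1)
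\]
holds when $N'\le2$. Since $N'$ is stochastically dominated by a Poisson variable with mean $2K\delta$, the identity holds in conditional expectation up to $O(\delta^3)$, uniformly over histories. The conditional mean of $N'$ is the same under both labellings. It therefore suffices to show that the two conditional bounds on $\Pr(N'\ge1)$ differ by at least a positive constant times $\delta^2$.

Restart $L,B,H$ at $u$. Consider paths with exactly one event in $(u,t]$, at a time $s\le u+\delta/2$. They have $Q$-probability at least $\delta e^{-K\delta}/(2K)$. For small $\delta$ these paths have $L\ge1/2$, $B_t=O(\delta)$, and a jump of $L$ of at least $1/(2K^2)$. Hence the lower extreme pair has $V_t=B_s$ and the upper one has $V_t=B_t$. The difference is at least $\delta/(4K)$. On all other paths it is non-negative, by step 2 above. This gives the required order $\delta^2$.
\end{proof}

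\subsection{Proof of theorem 3}
\begin{proof}
All integrals are over $[0,t]$. For $0\le f\le1$,
\[
1\wedge\int f\,dN-\int f\,dN_P\le1(N_E(t)\ge1)\le\int f\,dN_E+\max_{T_j\le t}\{1-f(T_j,X)\}.
\]
Taking expectations proves that the bounds are valid.

Define measures on pairs $(s,x)$ by $\lambda(f)=E\int f\,dN$ and $\mu(f)=\lambda(f)-E\int fYa\,ds$. Then $0\le\mu\le\lambda$, and a weak labelling is one in which $N_E$ has mean measure $\mu$. Events after $t$ can be labelled by independent thinning, so we ignore them. We use the minimax theorem of Sion (1958): infimum and supremum may be exchanged for a function that is affine and continuous in each of two arguments, when both range over convex sets and one set is compact. Below, $f$ ranges over bounded non-negative functions.

For the lower bound, let $\omega\in[0,1]$ be a function of the observation, and put $\lambda_\omega(f)=E[\omega\int f\,dN]$. These $\omega$ form a weakly compact convex subset of $L^2(P)$. Applying the minimax theorem to $E[\omega]+\mu(f)-\lambda_\omega(f)$ gives
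\[
\min\{E[\omega]:\lambda_\omega\ge\mu\}=\sup_f\Big\{\mu(f)-E\Big(\int f\,dN-1\Big)_+\Big\}.
\]
The expression in braces is the expectation in the definition of $\lo F_0(t)$. It does not decrease when $f$ is replaced by $f\wedge1$, so the supremum is $\lo F_0(t)$. Take a minimiser $\omega$ and select the patient with probability $\omega$. Label each event of a selected patient as excess with probability $d\mu/d\lambda_\omega$, and all other events as population events. This is a weak labelling with $F(t)\le\lo F_0(t)$.

For the upper bound, take functions $\omega_j\ge0$ with $\sum_j\omega_j\le1$ and $\omega_j=0$ for $j>N(t)$. They form a weakly compact convex subset of $L^2(P;\ell^2)$. With $\lambda_\omega(f)=E\sum_j\omega_jf(T_j,X)$, the same argument gives
\[
\max\Big\{E\sum_j\omega_j:\lambda_\omega\le\mu\Big\}=\inf_f\Big\{\mu(f)+E\max_{T_j\le t}(1-f(T_j,X))_+\Big\}=\up F_0(t).
\]
Take a maximiser and select at most one event, the $j$th with probability $\omega_j$. Label it as excess, and label each unselected event as excess with probability $d(\mu-\lambda_\omega)/d(\lambda-\lambda_\omega)$. This is a weak labelling with $F(t)\ge\up F_0(t)$. Mixtures of the two weak labellings fill the interval.
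\end{proof}

\subsection{Proof of theorem 4}
\begin{proof}
(a) By (\ref{eq:J}), both $L+H$ and $L+B$ are non-increasing between events and jump upwards at events. Their infima over $[0,t]$ are thus left limits at events, or values at $t$. Since $L_t+B_t\ge B_t$, we get $\lo F(t)=E_Q[\max\lo c]$ and $\up F(t)=E_Q[\min\up c]$. It suffices to show that $E_Q[\lo c(\sigma)]=\lo\theta(\sigma)$ and $E_Q[\up c(\sigma)]=\up\theta(\sigma)$. We have
\begin{align*}
\lo c(\sigma)&=\int_0^t1(\sigma>s)\,dB_s-\int_0^t1(\sigma>s)\frac{b_s}{a_s}L_{s-}\,dN(s),\\
\up c(\sigma)&=\int_0^t1(\sigma>s)\,dB_s+\int_0^t1(\sigma=s)L_{s-}\,dN(s).
\end{align*}
In the $dB$ integrals, condition on the path up to $s$. This replaces the indicator by $z_s$. In the $dN$ integrals, condition on the path up to each event. This replaces the indicators by $z_s^+$ and $\pi_s$. These are predictable, so $dN$ may then be replaced by $a\,ds$. Hence
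\[
E_Q[\lo c(\sigma)]=E_Q\int_0^t(z-z^+)bL\,ds,\qquad E_Q[\up c(\sigma)]=E_Q\int_0^t(zb+\pi a)L\,ds .
\]
By (\ref{eq:lr}), $\theta(\alpha,\beta)=E_Q\int_0^t\{\alpha b+(\alpha-\beta)a\}L\,ds$. The two identities follow.

(b) Let $\sigma$ and $\tilde\sigma$ be the optimal lower rules for $P$ and $\tilde P$. Part (a) gives $\lo\theta_{\tilde P}(\sigma)\le\lo\theta_{\tilde P}(\tilde\sigma)$, so
\[
\Gamma(t)\le\{\lo\theta_P(\sigma)-\lo\theta_{\tilde P}(\sigma)\}+\{\lo\theta_{\tilde P}(\tilde\sigma)-\lo\theta_P(\tilde\sigma)\}.
\]
Each term is the integral against $\pm(P-\tilde P)$ of a function bounded in absolute value by $N(\tau)+K\tau$. The upper rule is handled in the same way.

(c) Let $c$ be either score, and let $\tilde c$ be the same score under $\tilde P$. Under condition 2, each factor of $L$ is bounded and Lipschitz in $(b,h)$. So there is a constant $A\ge1$, depending only on $K$ and $\tau$, such that
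\[
2\max|\tilde c-c|\le\delta_k:=\varepsilon A^{k+1}
\]
on paths with $k$ events in $[0,t]$. By the proof of (a), $\Gamma(t)=E_Q|c(\sigma)-c(\tilde\sigma)|$. Since $\sigma$ and $\tilde\sigma$ optimise $c$ and $\tilde c$, this difference is at most $\delta_k$. It is zero unless two distinct outputs have scores within $\delta_k$ of each other. Given $X$, the $Q$-density of a path with $k$ events is at most $K^k$. Therefore
\begin{equation}\label{eq:pairs}
\Gamma(t)\le\sum_{k\ge1}\delta_kK^k\,E_X\int_{0<t_1<\cdots<t_k\le t}\ \sum_{o<o'}1(|c(o')-c(o)|\le\delta_k)\,dt_1\cdots dt_k,
\end{equation}
where $o,o'$ range over $\{t_1,\ldots,t_k,\infty\}$. Put $\kappa=e^{-2K\tau}/K$, a lower bound for both $bL$ and $hL$.

Consider first a pair $(t_i,t_j)$ with $i<j$, and fix all coordinates except $t_j$. The score $c(t_i)$ does not depend on $t_j$. The score $c(t_j)$ is absolutely continuous in $t_j$, with derivative $bL\ge\kappa$ for $\lo c$ and $-hL\le-\kappa$ for $\up c$. So the indicator in (\ref{eq:pairs}) confines $t_j$ to a set of length at most $2\delta_k/\kappa$. All such pairs together contribute at most
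\[
\sum_{k\ge2}\frac{2\delta_k^2}{\kappa}\,K^kk^2\frac{\tau^{k-1}}{(k-1)!}=O(\varepsilon^2).
\]

For a pair $(t_i,\infty)$ we vary the horizon instead. Fix $X,t_1,\ldots,t_k$, and let $d(t)=c(\infty)-c(t_i)$ for horizons $t\in[t_k,\tau]$, with no further events. For both scores, $d$ is absolutely continuous with derivative $bL\ge\kappa$. Let $\rho_i=\rho_i(X,t_1,\ldots,t_k)$ be the unique minimiser of $|d|$ on $[t_k,\tau]$. Then $|d(t)|\ge\kappa|t-\rho_i|$. Define measures on the line by
\[
\nu_k(I)=K^kE_X\int_{0<t_1<\cdots<t_k\le\tau}\sum_{i=1}^k1(\rho_i\in I)\,dt_1\cdots dt_k,\qquad \nu=\sum_{k\ge1}(2A^2)^k\nu_k .
\]
The measure $\nu$ depends on neither $t$ nor the working model. It is finite, because $\nu_k$ has mass $k(K\tau)^k/k!$. By the Hardy--Littlewood maximal inequality,
\[
\nu^*(t)=\sup_{r>0}\frac{\nu([t-r,t+r])}{2r}
\]
is finite for almost every $t$. The remaining pairs contribute at most
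\[
\sum_{k\ge1}\delta_k\,\nu_k([t-\delta_k/\kappa,\,t+\delta_k/\kappa])\le\sum_{k\ge1}\frac{2\delta_k^2\,\nu^*(t)}{\kappa(2A^2)^k}=\frac{2A^2\nu^*(t)}{\kappa}\,\varepsilon^2
\]
to (\ref{eq:pairs}), which completes the proof.
\end{proof}

\subsection{Proof of theorem 5}
\begin{proof}
We prove the claims for an arbitrary deterministic sequence of weights. They then hold uniformly over the weights, and the random case follows by conditioning. Whatever the weights, $\psi_i$ has total variation at most $N_i(\tau)+K\tau$. Independent censoring gives $E[d\psi_i(s)]=G(s)\,d\theta_s$. Put $Z_n=n^{-1}\sum_i(\psi_i-E\psi_i)$. On the event $\bar Y(\tau)>0$, whose probability tends to one,
\begin{equation}\label{eq:dec}
\hat\theta_t-\theta_t=\int_0^t\frac{dZ_n}{G}+\int_0^t\Big(\frac G{\hat G}-1\Big)d\theta+\int_0^t\Big(\frac1{\hat G}-\frac1G\Big)dZ_n .
\end{equation}

Since $S$ is continuous and $y(\tau)>0$, the Kaplan--Meier estimator has the standard expansion
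\[
\frac{\hat S(s-)}{S(s)}-1=-\frac1n\sum_i\int_{[0,s)}\frac{Y_i^c}{y}(dN_i^D-d\Lambda^D)+o_P(n^{-1/2})
\]
uniformly on $[0,\tau]$, and $\sqrt n(\hat S-S)$ converges weakly to a continuous Gaussian process (Andersen et al., 1993, section IV.3). Combining this with Donsker's theorem for $\bar Y$, and with $y=SG$, gives
\[
\frac{G(s)}{\hat G(s)}-1=\frac1n\sum_i\{1-\xi_i(s)\}+o_P(n^{-1/2})
\]
uniformly in $s$. The first two terms of (\ref{eq:dec}) therefore sum to $n^{-1}\sum_i\Phi_i+o_P(n^{-1/2})$.

For the third term, let $U_n=\sqrt n(1/\hat G-1/G)$, which does not involve the weights. The same two limit theorems show that $\sup|U_n|=O_P(1)$. They also show that, for each $\eta>0$, there is a finite partition of $[0,t]$ into intervals on each of which $U_n$ oscillates by at most $\eta$, with probability at least $1-\eta$ for large $n$. Replacing $U_n$ by a step function on this partition changes $\int U_n\,dZ_n$ by at most $\eta$ times the total variation of $Z_n$, which is $O_P(1)$. The integral of the step function is $o_P(1)$, because the increment of $Z_n$ over each interval has variance $O(1/n)$. Hence $\int U_n\,dZ_n=o_P(1)$, and the expansion is proved.

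The $\Phi_i$ have mean zero, and $|\Phi_i|$ is at most a constant times $1+N_i(\tau)$, whatever the weights. This square-integrable envelope gives $n^{-1}\sum_i\Phi_i^2-E[\Phi_1^2]=o_P(1)$. It also gives the Lindeberg condition when the variance is bounded away from zero.

It remains to replace $\Phi_i$ by $\hat\Phi_i$. The expansion, applied at a fixed $u\le t$, gives $\hat\theta_u-\theta_u=o_P(1)$. The increments of $\hat\theta$ are at most $O_P(1)$ times those of $n^{-1}\sum_iN_i(u)+u$. This process converges uniformly to the continuous function $E[N(u)]+u$, whose increments similarly dominate those of $\theta$. Passing to a fine grid shows that $\sup_{u\le t}|\hat\theta_u-\theta_u|=o_P(1)$. Now
\[
\hat\Phi_i-\Phi_i=\int_0^t\Big(\frac1{\hat G}-\frac1G\Big)d\psi_i-\int_0^t(\hat\xi_i-\xi_i)\,d\hat\theta-\int_0^t\xi_i\,d(\hat\theta-\theta).
\]
The first term is at most $o_P(1)\{1+N_i(\tau)\}$, with a factor $o_P(1)$ common to all $i$. The second is $o_P(1)$ uniformly in $i$, because uniform consistency of $\bar Y$ and $\hat\Lambda^D$ gives $\max_i\sup_s|\hat\xi_i-\xi_i|=o_P(1)$, while $\hat\theta$ has total variation $O_P(1)$. The third is $o_P(1)$ uniformly in $i$ by integration by parts, since the $\xi_i$ are uniformly bounded in size and variation. Thus $n^{-1}\sum_i(\hat\Phi_i-\Phi_i)^2=o_P(1)$, which proves the claim about $\hat v$. The Lindeberg--Feller theorem and Slutsky's lemma give the normal limit.
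\end{proof}

\end{document}
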